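# NEARLY SILENT FEATURES AND READOUT TRAINING TIME IN DEEP RELU NETWORKS OF PROPORTIONAL WIDTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A feature need not be silent to be useless within a training budget. We compute how fast gradient flow fits random labels with the readout of a frozen random ReLU network. Inputs are independent Lipschitz images of Gaussian vectors, and the width $n$ and sample count $N$ first tend to infinity in proportion. For He-initialized feedforward networks, we obtain the limiting spectrum and loss curve at every depth $L$, and then their closed form as $L\to\infty$. Reaching a small fixed loss takes time $\exp\Theta(L^{2/3})$ when $n/N\ge2$ and $\exp\Theta(L^2)$ when $1\le n/N<2$, with explicit constants. Polynomial time requires $n/N$ of order $\sqrt L/(\log L)^{3/4}$, and this order suffices. We also treat fixed depth $L\ge 2$, and residual networks with randomly rotated inputs, a terminal ReLU and at least order $n$ branch neurons in total. There, for $n/N<1$, the excess loss at large time $t$ is asymptotic to $n/N$ times the fraction of features silent on $\Theta(t/\log t)$ inputs.

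## 1 INTRODUCTION

A ReLU feature that fires on one input in a million still adds a column to a large feature matrix. Its readout weight receives so little gradient that the column goes unused for a long time. A feature that almost always fires has a different defect: it is nearly a linear function of the preceding layer. A count of zero columns detects neither effect.

Anonymous (2027) calibrates the fraction of features that are silent on a fixed input set and bounds the readout rank by the remaining columns. That work leaves open the regime in which sample count and width are comparable. It also observes that zero columns alone do not predict the loss after finite training. We address both points by asking how many features a readout can use by time $t$.

We study frozen networks with $n/N\to\rho$, trained on random labels through the last linear layer. The paper has three results:

- **Training time at large depth.** For He-initialized feedforward ReLU networks, the limiting loss is $(1-\rho u_L(t))_++o(1)$ as $L\to\infty$, uniformly for $t\ge L^3$. The usable fraction $u_L(t)$ is explicit and the same for all input laws considered. It reaches one half at $\log t\asymp L^{2/3}$ and stays there until $\log t\asymp L^2$ (Theorem 5.1).
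- **Training time as an input count.** At fixed depth or fixed residual scale, with positive terminal correlation and $\rho<1$, the excess loss follows the silent fraction on order $t/\log t$ inputs. This yields a unique residual scale for each attainable loss exponent (Theorem 4.1; Corollary 4.2).
- **The spectrum without centering.** We give an exact recursion for the limiting feature spectrum of a feedforward network with any normalized, nonconstant Lipschitz activation (Theorem 3.2).

Correlation propagation is well understood. At infinite width, two ReLU representations have correlation $1-\Theta(L^{-2})$, which suggests a training time of order $L^2$ (Hayou et al., 2019; Xiao et al., 2020). Our first result shows that this prediction fails at every fixed ratio $n/N$. Explicit deep spectra at proportional width were known for centered activations (Benigni & Péché, 2021; Fan & Wang, 2020; Schröder et al., 2023). Centering removes the variation in firing rates that drives our results.

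## 2 MODEL

**Inputs.** An input is $u=\Psi_n(g)\in\mathbb R^n$, where $g$ is a standard Gaussian vector and $\Psi_n$ has Lipschitz constant bounded in $n$. We assume $u\ne0$ almost surely and

$$\mathbb E\|u\|^2/n\to1,\qquad \|\mathbb Eu\|^2/n\to c_0\in[0,1).$$

The eigenvalue distribution of $\operatorname{Cov}(u)$ converges to a law $\mu_0$. We draw $N$ independent inputs, with $n/N\to\rho\in(0,\infty)$. Below, $G,Z$ are independent standard normal variables with distribution function $\Phi$.

**Feedforward architecture.** Let $f^0=u$, $x^\ell=W_\ell f^{\ell-1}$ and $f^\ell=\phi(x^\ell)$. The $n\times n$ matrices $W_\ell$ have independent $N(0,1/n)$ entries. The activation is nonconstant and Lipschitz, with $\mathbb E\phi(G)^2=1$. Put $c_1=c_0$ and $c_{\ell+1}=\mathbb E\phi(G_1)\phi(G_2)$ for standard normals of correlation $c_\ell$.

He initialization corresponds to $\phi=\sqrt2\,\mathrm{ReLU}$. In that case (Cho & Saul, 2009),

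$$c_{\ell+1}=\kappa(c_\ell),\qquad \kappa(c)=\frac{\sqrt{1-c^2}+(\pi-\arccos c)c}{\pi}.$$

**Residual architecture.** Following Anonymous (2027), let

$$x_{k+1}=x_k+\frac a{\sqrt L}B_k\chi(A_kx_k),\qquad \chi(z)=\max(z,\vartheta z),\qquad 0\le\vartheta<1.$$

Here $a>0$ is fixed. The matrices $A_k\in\mathbb R^{m\times n}$ and $B_k\in\mathbb R^{n\times m}$ have independent $N(0,1/n)$ and $N(0,1/m)$ entries. We take $x_0=Ou$ for one uniformly random orthogonal matrix $O$, which leaves standard Gaussian inputs unchanged in law.

In this model $L\to\infty$ with $n$, and $\liminf mL/n>0$. The terminal state is $x=e^{-(1+\vartheta^2)a^2/4}x_L$, and the features are $\sqrt2\,\mathrm{ReLU}(x)$. Define $c(a)\in(c_0,1)$ by

$$\int_{c_0}^{c(a)}\frac{dc}{\kappa(c)-c}=\frac{a^2(1-\vartheta)^2}{2}.\tag{1}$$

**Readout.** Let $F\in\mathbb R^{N\times n}$ hold the terminal features, let $P=I-\mathbf1\mathbf1^{\mathsf T}/N$, and put $K=PFF^{\mathsf T}P/N$. Gradient flow from zero on $\|PFw-y\|^2/(2N)$ leaves the residual $e^{-tK}y$. For even $N$ and independent, uniformly chosen balanced signs $y$, the mean relative loss is

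$$R_n(t)=\frac{\mathbb E_y\|e^{-tK}y\|^2}{N}=\frac{\operatorname{tr}e^{-2tK}-1}{N-1}.\tag{2}$$

**Regular states.** Given the weights, a state $x\in\mathbb R^n$ has a law over inputs. Write $\mathbb E_x$ for this conditional expectation, $\bar x$ for the mean and $S$ for the covariance. We call the states *regular with correlation* $c\in[0,1)$ if:

1. Applying a fixed rotation does not change the distribution of this random law.
2. $\|\bar x\|^2/n\to c$ and $\mathbb E_x\|x\|^2/n\to1$ in probability.
3. For some constant $C$, with probability tending to one, every 1-Lipschitz $h$ satisfies $\mathbb E_x|h(x)-\mathbb E_xh(x)|^4\le C$.

The feedforward state $x^\ell$ is regular with correlation $c_\ell$. The residual terminal state is regular with correlation $c(a)$ (Appendix A).

## 3 THE SPECTRUM WITHOUT CENTERING

### 3.1 Feature covariance

The mean $\bar x_i$ acts as a bias for neuron $i$, although the network has no bias parameters. Each neuron therefore has its own linear gain and its own nonlinear variance. With $\sigma^2=1-c$, define

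$$\alpha(z)=\mathbb E\phi'(z+\sigma G),\qquad \beta(z)=\operatorname{Var}\phi(z+\sigma G)-\sigma^2\alpha(z)^2.$$

Let $\Lambda_\alpha,\Lambda_\beta$ be diagonal with entries $\alpha(\bar x_i),\beta(\bar x_i)$.

**Theorem 3.1.** *For regular states and Lipschitz $\phi$, the covariance $\Omega$ of $\phi(x)$ over inputs satisfies*

$$\frac1n\big\|\Omega-\Lambda_\alpha S\Lambda_\alpha-\Lambda_\beta\big\|_{\rm F}^2\to0$$

*in probability. The empirical law of the $\bar x_i$ converges in probability to $N(0,c)$.*

The proof compares the states of two inputs with two independent Gaussian vectors (Appendix B). It does not need independent coordinates, so it covers the residual stream.

### 3.2 Propagation through depth

For a law $\mu$ on $[0,\infty)$, put

$$d_\mu(t)=\int\frac{t\lambda}{1+t\lambda}\,d\mu(\lambda).$$

This is a smoothed fraction of eigenvalues above $1/t$, and it determines $\mu$.

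**Theorem 3.2.** *In the feedforward model, for each fixed $\ell$, the eigenvalue distribution of $\operatorname{Cov}(f^\ell)$ converges in probability to a law $\mu_\ell$ of mean $1-c_{\ell+1}$. Evaluate $\alpha,\beta$ at $\sqrt{c_\ell}Z$, with $\sigma^2=1-c_\ell$. For each $t>0$, the equations*

$$g=\mathbb E\frac{\alpha^2}{1+t\beta+\omega\alpha^2},\qquad \omega=\int\frac{t\lambda}{1+tg\lambda}\,d\mu_{\ell-1}(\lambda)\tag{3}$$

*have a unique nonnegative solution, and*

$$d_{\mu_\ell}(t)=1-\mathbb E\frac1{1+t\beta+\omega\alpha^2}.\tag{4}$$

For a centered activation and $c_0=0$, the coefficients $\alpha,\beta$ are constants. For ReLU they vary across neurons from the second layer on.

### 3.3 From covariance to loss

The remaining step is the classical Marchenko–Pastur map. For compactly supported $\mu$, let $\nu$ be the law whose transform $r(t)=\int(1+t\lambda)^{-1}d\nu$ solves

$$r+\rho\,d_\mu(tr)=1.\tag{5}$$

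Put $R_\mu(t)=\int e^{-2t\lambda}d\nu$. If the features satisfy condition 3 and their covariance spectrum converges to $\mu$, then $R_n(t)\to R_\mu(t)$ in probability. Appendix C proves this and Theorem 3.2. In particular, the depth-$L$ feedforward network has limiting loss $R_{\mu_L}(t)$.

## 4 SILENT FRACTIONS AND LEARNING CURVES

From here on, $\phi=\sqrt2\,\mathrm{ReLU}$. A neuron with standardized mean $b$ fires with probability $p=\Phi(b)$. For correlation $c\in(0,1)$, set

$$\gamma=\frac{1-c}{c},\qquad b=\frac Z{\sqrt\gamma},\qquad D_k=\mathbb E(1-p)^k.$$

For integer $k$, this is the limiting fraction of features silent on $k$ inputs (Anonymous, 2027, Corollary E.1). We also allow real $k$.

Let $R^-(t)$ and $R^+(t)$ be the lower and upper limits in probability of $R_n(t)$. They coincide in the feedforward model.

**Theorem 4.1.** *Let the terminal states be regular with correlation $c\in(0,1)$. As $t\to\infty$, both $R^-$ and $R^+$ satisfy the following.*

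*(i) If $\rho<1$, then*

$$R^\pm(t)-(1-\rho)\sim\rho D_{k(t)},\qquad k(t)=4(1-c)(1-\rho)\frac t{\log t}.$$

*In particular, the excess loss is $t^{-\gamma+o(1)}$.*

*(ii) If $\rho=1$, then $R^\pm(t)=t^{-\min\{1/2,\,1-c\}+o(1)}$.*

*(iii) If $\rho>1$, then $R^\pm(t)\le e^{-\eta t}$ for some $\eta>0$.*

The fraction $D_N$ of fully silent features vanishes as $N\to\infty$. The same function nevertheless governs learning, with training time in place of the input count. The architecture and the input law enter part (i) only through $c$. Appendix D proves the theorem by enclosing the covariance between two diagonal matrices with nearly the same lower tail.

Substituting $c=1/(1+\gamma)$ into (1) gives an inverse for the learning rate.

**Corollary 4.2.** *In the residual model with $\rho<1$, fix $0<\gamma<(1-c_0)/c_0$, with no upper restriction when $c_0=0$. Exactly one scale gives excess loss $t^{-\gamma+o(1)}$:*

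$$a^2=\frac2{(1-\vartheta)^2}\int_{c_0}^{1/(1+\gamma)}\frac{dc}{\kappa(c)-c}.$$

## 5 TRAINING TIME AT LARGE DEPTH

We now solve the recursion as depth grows. Define the increasing bijection of $[0,1/2]$

$$H(v)=v+\Big(\frac12-v\Big)\log(1-2v),\qquad H'(v)=-\log(1-2v).$$

With $s=\log(t/L^2)$, define the usable fraction

$$u_L(t)=H^{-1}\!\left(\min\Big\{\frac{\sqrt{8\pi}\,s^{3/2}}L,\frac12\Big\}\right)+\Phi\Big(\frac{3\pi\sqrt s}L\Big)-\frac12.\tag{6}$$

**Theorem 5.1.** *For He-initialized feedforward networks and any input law of Section 2, as $L\to\infty$,*

$$\sup_{t\ge L^3}\left|\frac{d_{\mu_L}(t)}{u_L(t)}-1\right|\to0,\qquad \sup_{\rho>0,\ t\ge L^3}\Big|R_{\mu_L}(t)-\big(1-\rho u_L(t)\big)_+\Big|\to0.$$

The two parts of (6) have different origins. About half the neurons in a deep layer are nearly linear. Passing through them lowers the logarithm of the eigenvalue of rank $vn$ by $H'(v)$. The few neurons near their threshold supply new directions: a fraction of order $\sqrt s/L$ has relative nonlinear variance above $e^{-s}$. Balancing loss against supply gives the first part.

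The other half of the neurons rarely fire. Their firing rates are $\exp(-\Theta(L^2))$, which gives the second part. Appendix E makes the balance rigorous through an approximately conserved quantity of (3).

**Corollary 5.2.** *In the setting of Theorem 5.1, fix $\varepsilon\in(0,1)$ and $\rho$, and put $v=(1-\varepsilon)/\rho$. Let $t_L^*$ be the first time at which $R_{\mu_L}\le\varepsilon$. Then*

$$\log t_L^*\sim\begin{cases}\Big(\dfrac{H(v)^2}{8\pi}\Big)^{1/3}L^{2/3},&0<v<1/2,\\[2mm] \Big(\dfrac{\Phi^{-1}(v)}{3\pi}\Big)^2L^2,&1/2<v<1.\end{cases}$$

*If instead $\rho=\rho_L$ varies and $k\ge3$ is fixed, then $R_{\mu_L}(L^k)\to0$ exactly when*

$$\liminf_{L\to\infty}\ \rho_L\,\frac{(8\pi)^{1/4}\big((k-2)\log L\big)^{3/4}}{\sqrt L}\ge1.$$

To obtain the corollary, solve $u_L(t)=v$ and use monotonicity of the loss. The last statement uses $H(v)\sim v^2$ at zero. Multiplying the features by a power of $L$ shifts $\log t_L^*$ by $O(\log L)$, so it removes neither slowdown.

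## 6 RELATED WORK

**Spectra of random features.** Single-layer limits go back to Pennington & Worah (2017) and Louart et al. (2018). The deep results cited in Section 1 assume a centered activation. Schröder et al. (2023) use a linearized covariance recursion with scalar coefficients, which Theorem 3.1 replaces by diagonal matrices. The closest antecedent of one step of (3) is Adlam et al. (2022), who view a single layer with random biases as a mixture of nonlinearities. Here earlier layers generate the biases. Our resolvent calculation is standard (Bai & Zhou, 2008; Couillet et al., 2011).

**Depth and rank.** Luther & Seung (2019) show that neuron means come to dominate variation across inputs in deep ReLU networks. Daneshmand et al. (2020) and Feng et al. (2022) study rank loss with depth. The rate $H'(v)$ is the Lyapunov spectrum of a Gaussian matrix product at half width (Newman, 1986). Everett (2026) finds a width ratio of two for full rank of a ReLU branch Jacobian. Becchetti et al. (2026) give exact and stable rank guarantees for one random layer on separated data. To our knowledge, the profile (6), its two time scales and the $\sqrt L$ width requirement are new.

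**Inactive features.** We take the residual model, its covariance flow and the random-label measurement from Anonymous (2027). The power $k^{-\gamma}$ for equicorrelated orthant probabilities is known (Pinasco et al., 2021). Theorem 4.1 identifies this probability with a training loss.

## 7 CONCLUSION

At proportional width, the distribution of firing rates governs how fast a ReLU readout fits. In a deep feedforward network, half the width becomes usable in stretched-exponential time, and the remainder needs time exponential in the squared depth. At fixed depth or residual scale, the silent fraction gives the tail of the learning curve when $n/N<1$.

The limits are ordered: $n,N\to\infty$ precedes $t\to\infty$ and, in the feedforward model, $L\to\infty$. We give no finite-width rates. The results concern a trained readout and random labels, and do not cover training of hidden layers. For residual networks we determine the tail of the loss, but not the full spectrum.

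## REFERENCES

B. Adlam, J. Levinson and J. Pennington. A random matrix perspective on mixtures of nonlinearities in high dimensions. *AISTATS*, 2022.

Anonymous. Rethinking inactivity in residual networks. Submitted to *ICLR*, 2027.

Z. Bai and W. Zhou. Large sample covariance matrices without independence structures in columns. *Statistica Sinica*, 2008.

L. Becchetti, M. Russo and R. Skorupinski. Dimension-free rank lifting from random hyperplane arrangements. arXiv:2609.39855, 2026.

L. Benigni and S. Péché. Eigenvalue distribution of some nonlinear models of random matrices. *Electronic Journal of Probability*, 2021.

N. Bingham, C. Goldie and J. Teugels. *Regular Variation*. Cambridge University Press, 1987.

Y. Cho and L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.

R. Couillet, M. Debbah and J. Silverstein. A deterministic equivalent for the analysis of correlated MIMO multiple access channels. *IEEE Transactions on Information Theory*, 2011.

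H. Daneshmand, J. Kohler, F. Bach, T. Hofmann and A. Lucchi. Batch normalization provably avoids rank collapse for randomly initialised deep networks. *NeurIPS*, 2020.

K. Everett. Transforming rank: How architecture navigates the spectral pathologies of depth. arXiv:2607.14018, 2026.

Z. Fan and Z. Wang. Spectra of the conjugate kernel and neural tangent kernel for linear-width neural networks. *NeurIPS*, 2020.

R. Feng, K. Zheng, Y. Huang, D. Zhao, M. Jordan and Z.-J. Zha. Rank diminishing in deep neural networks. *NeurIPS*, 2022.

S. Hayou, A. Doucet and J. Rousseau. On the impact of the activation function on deep neural networks training. *ICML*, 2019.

C. Louart, Z. Liao and R. Couillet. A random matrix approach to neural networks. *Annals of Applied Probability*, 2018.

K. Luther and H. S. Seung. Sample variance decay in randomly initialized ReLU networks. Preprint, 2019.

R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

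C. Newman. The distribution of Lyapunov exponents: Exact results for random matrices. *Communications in Mathematical Physics*, 1986.

J. Pennington and P. Worah. Nonlinear random matrix theory for deep learning. *NeurIPS*, 2017.

D. Pinasco, E. Smucler and I. Zalduendo. Orthant probabilities and the attainment of maxima on a vertex of a simplex. *Linear Algebra and its Applications*, 2021.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics* 1206, 1986.

D. Schröder, H. Cui, D. Dmitriev and B. Loureiro. Deterministic equivalent and error universality of deep random features learning. *ICML*, 2023.

L. Xiao, J. Pennington and S. Schoenholz. Disentangling trainability and generalization in deep neural networks. *ICML*, 2020.

## A REGULARITY OF THE TWO ARCHITECTURES

We use the Gaussian inequality $\mathbb E|h(g)-\mathbb Eh(g)|^4\le C\,\mathbb E\|\nabla h(g)\|^4$ for Lipschitz $h$ (Pisier, 1986). For independent inputs, it gives $\|u\|^2/n\to1$ and $\langle u,u'\rangle/n\to c_0$ in probability, with $\mathbb E\|u\|^4=O(n^2)$.

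Let $x,x'$ be their states. Since $\|\bar x\|^2=\mathbb E_x\langle x,x'\rangle$, condition 2 follows once $\|x\|^2/n\to1$ and $\langle x,x'\rangle/n\to c$ in $L^1$.

### A.1 Feedforward states

Left rotation invariance of $W_\ell$ gives condition 1. With probability tending to one, $W_1,\dots,W_\ell$ all have norm at most three. The state is then a uniformly Lipschitz function of $g$, which gives condition 3.

Given $f^{\ell-1}(u)$ and $f^{\ell-1}(u')$, the coordinate pairs of the next state are independent centered Gaussians. Their covariance is the normalized Gram matrix of those two vectors. Induction and the law of large numbers give the required limits in probability. The bound $\mathbb E\|x^\ell\|^4=O(n^2)$ upgrades them to $L^1$.

### A.2 Residual states

For orthogonal $U$, replacing $(O,A_k,B_k)$ by $(UO,A_kU^{\mathsf T},UB_k)$ preserves the weight law and rotates every state. This proves condition 1.

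Fix $x_0\ne0$. Almost surely no branch preactivation vanishes, so the stack has a Jacobian $J$ at $x_0$. Put $j=\min\{n,mL/(4a^2)\}$, which is of order $n$. For a unit vector $e$ and standard Gaussian $g\in\mathbb R^n$,

$$M(v):=\mathbb E\|e+\sqrt v\,g\|^j\le(1+2nv)^{j/2}\le e^{jnv}.$$

Indeed, the heat equation and Jensen's inequality give $M'\le\frac12j(n+j)M^{1-2/j}$, so $(M^{2/j})'\le2n$.

Propagate a fixed unit tangent vector $y_0$. Given the past and $A_k$, its increment is isotropic Gaussian with coordinate variance at most $a^2\|A_ky_k\|^2/(mL)$. Given the past, $\|A_ky_k\|^2$ has the law of $\|y_k\|^2X/n$, where $X$ is chi-square with $m$ degrees of freedom. Since $ja^2/(mL)\le1/4$,

$$\mathbb E\big[\|y_{k+1}\|^j\mid\text{past}\big]\le\|y_k\|^j\,\mathbb Ee^{ja^2X/(mL)}\le\|y_k\|^je^{2ja^2/L}.$$

A $1/2$-net of the sphere now gives $\mathbb E\|J\|^j\le2^j5^ne^{2ja^2}\le C^j$. By Fubini's theorem and Markov's inequality, $\mathbb E_x\|J\|^4\le(2C)^4$ with probability at least $1-2^{-j}$. The Gaussian inequality gives condition 3.

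For condition 2, we use the Gram limit of Anonymous (2027, equations (50) and (54)). Suppose the normalized Gram matrix of two inputs tends to one with unit diagonal and off-diagonal entry $c_0\in[0,1)$. Then their terminal energies tend to $e^{(1+\vartheta^2)a^2/2}$ and their correlation tends to $c(a)$, in probability. Homogeneity gives $x_L=Jx_0$, so the Jacobian bound supplies uniform integrability.

## B THE FEATURE COVARIANCE

We prove Theorem 3.1. By condition 1, we may insert an independent uniform rotation and condition on the unrotated law. We assume this law satisfies condition 3 and that $\sigma_n^2=\operatorname{tr}S/n\to\sigma^2$. In particular, $\|S\|\le C$. The vector $\bar x$ is uniform on its sphere, which proves the assertion about its coordinates.

Replacing $\sigma$ by $\sigma_n$ changes $\alpha,\beta$ by $o(1)$ uniformly. We make this replacement and define

$$\psi_i(y)=\phi(\bar x_i+y)-\mathbb E\phi(\bar x_i+\sigma_nG)-\alpha(\bar x_i)y.$$

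These functions are uniformly Lipschitz, with $|\psi_i(y)|\le C(1+|y|)$. Under $N(0,\sigma_n^2)$,

$$\mathbb E\psi_i=0,\qquad\mathbb E\psi_i'=0,\qquad\mathbb E\psi_i^2=\beta_i:=\beta(\bar x_i).\tag{7}$$

Write $\psi$ for their coordinatewise action, $\xi=x-\bar x$ and $\zeta=\psi(\xi)$. Up to a vector that does not depend on the input, $\phi(x)=\Lambda_\alpha\xi+\zeta$. Primes on vectors refer to a second, independent input.

### B.1 A coupling of two inputs

Apply Gram–Schmidt to $(\bar x,\xi,\xi')$, completing the unrotated frame at any degenerate step. The resulting frame $(e,e^{(1)},e^{(2)})$ is uniform and independent of the coefficients. By condition 3, the two diagonal coefficients of $\xi,\xi'$ are $\sigma_n\sqrt n+O(1)$ in $L^4$. The other three are centered linear functionals, conditionally on the earlier vectors, and are $O(1)$ in $L^4$.

Condition on $e$, and hence on $\bar x$. Realize $(e^{(1)},e^{(2)})$ by applying Gram–Schmidt to $(e,Y,Y')$, where $Y,Y'$ are independent $N(0,\sigma_n^2I)$ vectors, independent of the coefficients. Their own coefficients obey the same estimates.

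Thus $\Delta=\xi-Y$ and $\Delta'=\xi'-Y'$ have norms bounded in $L^4$. They are linear combinations of $e,Y/\sqrt n,Y'/\sqrt n$. The coefficients of these combinations are tight, since the Gram matrix of the three vectors tends to $\operatorname{diag}(1,\sigma^2,\sigma^2)$.

We claim that

$$n^{-1/2}\big(\langle\zeta,\zeta'\rangle-\langle\psi(Y),\psi(Y')\rangle\big)\to0\quad\text{in }L^2.\tag{8}$$

Expand the difference. The term containing both increments is at most $C\|\Delta\|\|\Delta'\|$, which is bounded in $L^2$. The other two terms have the same form, so it suffices to treat

$$\Xi(\theta)=\Big\langle\psi\Big(Y+\theta_1e+\frac{\theta_2Y+\theta_3Y'}{\sqrt n}\Big)-\psi(Y),\ \psi(Y')\Big\rangle$$

at a tight random $\theta\in\mathbb R^3$.

First fix $\theta$. The summands are independent, with second moments $O(e_i^2+1/n)$, so $\operatorname{Var}\Xi(\theta)=O(1)$. Put

$$k_i(y)=\mathbb E\psi_i(Y_i+\theta_1e_i+\theta_2Y_i/\sqrt n+y).$$

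By (7), the mean of summand $i$ is $\mathbb E[(k_i(\theta_3Y_i'/\sqrt n)-k_i(0))\psi_i(Y_i')]$. Equation (7) and the total variation bound between one-dimensional Gaussians give

$$|k_i'(y)|\le C\big(|e_i|+n^{-1/2}+|y|\big).$$

That mean is therefore $O(|e_i|/\sqrt n+1/n)$, and $\mathbb E\Xi(\theta)=O(1)$.

The function $\Xi/\sqrt n$ has a tight Lipschitz constant in $\theta$. It consequently tends to zero in probability uniformly on compact sets, and hence at the random $\theta$. There it is at most $C\|\Delta\|\|\psi(Y')\|/\sqrt n$, which is bounded in $L^3$. This proves (8).

### B.2 The Frobenius error

Given $e$ and the coefficients of $\xi,\xi'$, the variable $\langle\psi(Y),\psi(Y')\rangle$ has mean zero and second moment $\sum_i\beta_i^2$. The product $\langle\xi,\xi'\rangle$ depends only on those coefficients and has second moment $\operatorname{tr}S^2=O(n)$. Equation (8) gives

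$$\begin{aligned}
\mathbb E\|\mathbb E_x\xi\zeta^{\mathsf T}\|_{\rm F}^2&=\mathbb E\langle\xi,\xi'\rangle\langle\zeta,\zeta'\rangle=o(n),\\
\mathbb E\|\mathbb E_x\zeta\zeta^{\mathsf T}\|_{\rm F}^2&=\mathbb E\langle\zeta,\zeta'\rangle^2=\mathbb E\sum_i\beta_i^2+o(n),\\
\mathbb E\|\mathbb E_x\zeta\|^2&=\mathbb E\langle\zeta,\zeta'\rangle=o(\sqrt n).
\end{aligned}$$

The coupling also gives $\mathbb E\sum_i\beta_i\zeta_i^2=\mathbb E\sum_i\beta_i^2+O(\sqrt n)$. Expanding the square shows that $\mathbb E\|\mathbb E_x\zeta\zeta^{\mathsf T}-\Lambda_\beta\|_{\rm F}^2=o(n)$. Substituting these estimates into the covariance of $\Lambda_\alpha\xi+\zeta$ proves the theorem. □

## C THE SPECTRAL RECURSION

### C.1 A resolvent lemma

**Lemma C.1.** *Let $v_1,\dots,v_{n'}\in\mathbb R^n$ be independent copies of a centered vector satisfying condition 3, with covariance $\Sigma$ and $n'=O(n)$. Let $A\succeq0$ and $\tau_j\in[0,C]$ be deterministic. Put*

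$$Q=\Big(I+A+\frac1n\sum_j\tau_jv_jv_j^{\mathsf T}\Big)^{-1},\qquad g=\frac{\mathbb E\operatorname{tr}\Sigma Q}n,\qquad\omega=\frac1n\sum_j\frac{\tau_j}{1+\tau_jg},$$

*and $\bar Q=(I+A+\omega\Sigma)^{-1}$. For deterministic $M$ of bounded norm, $n^{-1}\operatorname{tr}M(Q-\bar Q)\to0$ in $L^1$.*

*Proof.* For $M\succeq0$, concentration of $\|M^{1/2}v_j\|$ gives $\mathbb E|v_j^{\mathsf T}Mv_j-\operatorname{tr}M\Sigma|=O(\sqrt n)$. Symmetrizing and splitting extends this to all bounded $M$.

Let $Q_j$ omit $v_j$. The difference $Q_j-Q$ has rank at most one and norm at most one. The Efron–Stein inequality therefore gives $\operatorname{Var}(n^{-1}\operatorname{tr}\Sigma Q)=O(1/n)$. By the resolvent and Sherman–Morrison identities,

$$\frac{\operatorname{tr}M(Q-\bar Q)}n=\frac1n\sum_j\tau_j\left[\frac{n^{-1}\operatorname{tr}\bar QMQ\Sigma}{1+\tau_jg}-\frac{n^{-1}v_j^{\mathsf T}\bar QMQ_jv_j}{1+\tau_jn^{-1}v_j^{\mathsf T}Q_jv_j}\right].$$

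In each bracket, the numerators and the denominators differ by $o(1)$ in $L^1$, uniformly in $j$. The first numerator is bounded, and both denominators are at least one. □

### C.2 Proof of Theorem 3.2

We first check uniqueness. It is immediate if $\alpha=0$ almost surely. Otherwise, the first equation in (3) makes $g>0$ a decreasing function of $\omega$, with $\omega g$ strictly increasing. The second equation reads $\omega g=d_{\mu_{\ell-1}}(tg)$, whose right side is nonincreasing in $\omega$.

Proceed by induction. Let $\bar f$ and $\Omega_{\ell-1}$ be the mean and covariance of $f^{\ell-1}$. Then $\bar x=W_\ell\bar f$ and $S=W_\ell\Omega_{\ell-1}W_\ell^{\mathsf T}$. By Theorem 3.1 and the Hoffman–Wielandt inequality, it suffices to study $\Lambda_\alpha S\Lambda_\alpha+\Lambda_\beta$.

Inside $S$, resample the action of $W_\ell$ on the direction $\bar f$. This changes $S$ by rank at most two and makes the Gaussian matrix independent of $\bar x$. Condition on $\bar x$ and $\Omega_{\ell-1}$. Apply Lemma C.1 to Gaussian vectors with

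$$A=t\Lambda_\beta,\qquad\Sigma=\Lambda_\alpha^2,\qquad\tau_j=t\lambda_j(\Omega_{\ell-1}).$$

The choice $M=\Sigma$ shows that every limit point of $(g,\omega)$ solves (3). The choice $M=I$ gives (4). The spectra are bounded with probability tending to one, so convergence of these transforms gives convergence of the laws and their means. Appendix A.1 identifies the mean as $1-c_{\ell+1}$. □

### C.3 The sample spectrum

Let $v_j$ be the feature vector of input $j$ minus its population mean. Up to rank two, $K$ is the Gram matrix of these vectors divided by $N$. Apply Lemma C.1 with $A=0$, $\Sigma=\Omega$, $n'=N$ and $\tau_j=tn/N$.

The limiting equations are $\omega g=d_\mu(\omega)$ and $\omega=t/(1+t\rho g)$. Thus $r=\omega/t$ solves (5), whose left side is strictly increasing in $r$. The Gram and sample covariance matrices share their nonzero eigenvalues, so

$$N^{-1}\operatorname{tr}(I+tK)^{-1}\to1-\rho d_\mu(\omega)=r.$$

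The bounded mean of $\operatorname{tr}K/N$ gives tightness. Hence the spectrum of $K$ converges to $\nu$, and $R_n(t)\to R_\mu(t)$.

In particular, $\nu$ is the limiting spectrum of $Y\Omega Y^{\mathsf T}/N$, where $Y$ is an $N\times n$ standard Gaussian matrix and $\Omega$ is diagonal with spectrum tending to $\mu$. This representation shows that $R_\mu(t)$ decreases when $\mu$ increases in stochastic order.

## D THE TAIL OF THE LEARNING CURVE

### D.1 Firing rates

For $\phi=\sqrt2\,\mathrm{ReLU}$, $b=z/\sigma$ and $p=\Phi(b)$,

$$\alpha^2=2p^2,\qquad\beta=2\sigma^2q,\qquad q=q(b):=\operatorname{Var}\big((b+G)_+\big)-\Phi(b)^2.\tag{9}$$

The function $q$ is continuous and positive. It is even because $z_+-(-z)_+=z$. Gaussian tail expansions give

$$q\sim\frac{2p}{b^2}\sim\frac p{\log(1/p)}\quad(b\to-\infty),\qquad\log q\sim-\frac{b^2}2\quad(|b|\to\infty).\tag{10}$$

For $b=Z/\sqrt\gamma$, the same expansions give, as $y\downarrow0$,

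$$\Pi(y):=\mathbb P(p\le y)=\Phi\big(\sqrt\gamma\,\Phi^{-1}(y)\big)\sim\gamma^{-1/2}\big(4\pi\log(1/y)\big)^{(\gamma-1)/2}y^\gamma.$$

We use Karamata's theorem (Bingham et al., 1987, §1.7). If a finite measure on $(0,\infty)$ has distribution function $U$, regularly varying at zero with index $\gamma$, then its Laplace transform is asymptotic to $\Gamma(1+\gamma)U(1/t)$. Applied to $-\log(1-p)$, it gives

$$D_k\sim\Gamma(1+\gamma)\Pi(1/k).\tag{11}$$

### D.2 Two diagonal bounds

Put $\widetilde\Omega=\Lambda_\alpha S\Lambda_\alpha+\Lambda_\beta$. Since $\|S\|\le C$, we have $\widetilde\Omega\preceq\Lambda_\beta+C\Lambda_\alpha^2$.

The lower bound must show that nearly linear neurons do not create small eigenvalues. Let $\mathcal J=\{i:\bar x_i/\sigma>b_0\}$. For a large fixed $b_0>0$, with probability tending to one,

$$y^{\mathsf T}Sy\ge\tfrac12\sigma^2\|y\|^2\quad\text{for all }y\in\mathbb R^{\mathcal J}\text{ orthogonal to }\bar x.\tag{12}$$

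To see this, condition on $\bar x$. The remaining rotation is uniform on $\bar x^\perp$. For each unit $y$ in this space, spherical concentration gives $y^{\mathsf T}Sy\ge3\sigma^2/4$ except with probability $e^{-\eta n}$, where $\eta$ does not depend on $b_0$. A net of sufficiently small fixed mesh has $e^{O(|\mathcal J|)}$ points. Since $|\mathcal J|/n\to\mathbb P(b>b_0)$, a large $b_0$ proves (12).

Fix $\varepsilon\in(0,1)$. By (10), $\alpha^2/\beta$ is bounded on $b\le b_0$. Choose $\eta'\in(0,1)$ with $\eta'C\alpha^2\le\varepsilon\beta$ there. Use $\|v+v'\|^2\ge\eta'(\|v\|^2/2-\|v'\|^2)$ to split $S^{1/2}\Lambda_\alpha y$ according to $\mathcal J$. Whenever $\Lambda_\alpha y_{\mathcal J}\perp\bar x$,

$$y^{\mathsf T}\widetilde\Omega y\ge\frac{\eta'\sigma^2}8\|y_{\mathcal J}\|^2+(1-\varepsilon)\sum_{i\notin\mathcal J}\beta_iy_i^2.$$

This restriction has codimension at most one.

Let $\mu_{\rm hi}$ be the law of $\beta+C\alpha^2$. Let $\mu_{\rm lo}$ be the law of the variable equal to $(1-\varepsilon)\beta$ on $b\le b_0$ and to $\eta'\sigma^2/8$ elsewhere. By the min–max principle and Theorem 3.1, every subsequential spectral limit of $\Omega$ lies between these laws in stochastic order. Compactness and Appendix C.3 give

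$$R_{\mu_{\rm hi}}(t)\le R^-(t)\le R^+(t)\le R_{\mu_{\rm lo}}(t).\tag{13}$$

Both variables approach zero only as $b\to-\infty$, where $\alpha^2=o(\beta)$. Thus, as $\lambda\downarrow0$,

$$\mu_{\rm hi}[0,\lambda]\sim\Pi\Big(\frac{\lambda\log(1/\lambda)}{2\sigma^2}\Big),\qquad\mu_{\rm lo}[0,\lambda]\sim(1-\varepsilon)^{-\gamma}\mu_{\rm hi}[0,\lambda].\tag{14}$$

### D.3 Proof of Theorem 4.1

Let $\mu$ be either comparison law, and use the Gaussian representation of Appendix C.3 with invertible $\Omega$.

**The case $\rho<1$.** We show that

$$\nu[0,\lambda]-(1-\rho)\sim\rho\,\mu\big[0,\lambda/(1-\rho)\big].\tag{15}$$

Put $W=Y^{\mathsf T}Y/N$. The nonzero eigenvalues of $Y\Omega Y^{\mathsf T}/N$ are the reciprocals of those of $W^{-1/2}\Omega^{-1}W^{-1/2}$. Split $\Omega^{-1}$ according to $\mathcal I=\{i:\Omega_{ii}\le M\lambda\}$, for a large constant $M$. Since $\|W^{-1}\|$ stays bounded, the complementary part is positive semidefinite with norm at most $C/(M\lambda)$.

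The part on $\mathcal I$ has the same nonzero eigenvalues as $\Omega_{\mathcal I}^{-1/2}(W^{-1})_{\mathcal I\mathcal I}\Omega_{\mathcal I}^{-1/2}$. The matrix $N((W^{-1})_{\mathcal I\mathcal I})^{-1}$ is standard Wishart with $N-n+|\mathcal I|$ degrees of freedom (Muirhead, 1982, Theorem 3.2.10). For any $\eta>0$ and small enough $\lambda$, the ratio $|\mathcal I|/n$ is small. Its eigenvalues then lie in $N(1-\rho)[1-\eta,1+\eta]$ with probability tending to one.

The number of nonzero sample eigenvalues at most $\lambda$ therefore lies between the numbers of $\Omega_{ii}$ at most

$$\frac\lambda{(1-\rho)(1+\eta)}\qquad\text{and}\qquad\frac\lambda{(1-\rho)(1-\eta)(1-C/M)}.$$

Let $n\to\infty$, then $\lambda\downarrow0$, and finally $\eta\downarrow0$ and $M\to\infty$. Regular variation proves (15). Karamata's theorem, (11) and (14) now give

$$R_{\mu_{\rm hi}}(t)-(1-\rho)\sim\rho\,\Gamma(1+\gamma)\,\Pi\Big(\frac{\log t}{4\sigma^2(1-\rho)t}\Big)\sim\rho D_{k(t)}.$$

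For $\mu_{\rm lo}$ there is an additional factor $(1-\varepsilon)^{-\gamma}$. Letting $\varepsilon\downarrow0$ in (13) proves (i).

**The case $\rho=1$.** Put $e(y)=1-d_\mu(y)$ and $\gamma_1=\min\{\gamma,1\}$. We have $e(y)\ge\max\{\mu[0,1/y]/2,(1+Cy)^{-1}\}$. For each $0<\theta<\gamma_1$, we also have $e(y)\le y^{-\theta}\int\lambda^{-\theta}d\mu$, with a finite integral. Hence $e(y)=y^{-\gamma_1+o(1)}$.

Equation (5) reads $r=e(tr)$. It gives $r(t)=t^{-\theta_*+o(1)}$, where $\theta_*=\gamma_1/(1+\gamma_1)=\min\{1-c,1/2\}$. Clearly $R_\mu(t)\le r(t)$. For any $\eta>0$,

$$r(t^{1+\eta})\le\nu[0,1/t]+2t^{-\eta}r(t).$$

The last term is negligible against the left side because $\theta_*<1$. Since $R_\mu(t)\ge e^{-2}\nu[0,1/t]$, letting $\eta\downarrow0$ proves (ii).

**The case $\rho>1$.** Choose $\lambda_0>0$ with $\rho\,\mu(\lambda_0,\infty)>1$. Retaining only the corresponding columns of $Y$ bounds the sample matrix below by $\lambda_0$ times a Wishart matrix with a positive lower edge. This proves (iii). □

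## E THE LARGE-DEPTH LIMIT

### E.1 The recursion run backward

Write $\sigma_\ell^2=1-c_\ell$. The correlations increase to one, and

$$\kappa(1-y)=1-y+\frac{2\sqrt2}{3\pi}y^{3/2}+O(y^{5/2}).$$

It follows that $\sigma_{\ell+1}^{-1}-\sigma_\ell^{-1}\to\sqrt2/(3\pi)$. We recover the known estimates

$$\sigma_\ell^2\sim\frac{9\pi^2}{2\ell^2},\qquad\frac{\sigma_{\ell-1}^2}{\sigma_\ell^2}=1+O(1/\ell).\tag{16}$$

Start from $t_L=t$. At layer $\ell$, solve (3) at $t_\ell$ and set

$$t_{\ell-1}=gt_\ell,\qquad\delta_\ell=d_{\mu_\ell}(t_\ell),\qquad T_\ell=2\sigma_\ell^2t_\ell,\qquad w=2\omega.$$

Evaluate $p,q$ from (9) at $b=\sqrt{c_\ell}Z/\sigma_\ell$. Equations (3) and (4) become

$$\delta_{\ell-1}=\mathbb E\frac{wp^2}{1+T_\ell q+wp^2},\tag{17}$$

$$\delta_\ell-\delta_{\ell-1}=\mathbb E\frac{T_\ell q}{1+T_\ell q+wp^2},\tag{18}$$

$$\frac{T_{\ell-1}}{T_\ell}=\frac{\sigma_{\ell-1}^2}{\sigma_\ell^2}\,\mathbb E\frac{2p^2}{1+T_\ell q+wp^2}.\tag{19}$$

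Since $\mu_\ell$ has mean $\sigma_{\ell+1}^2\le\sigma_\ell^2$,

$$0\le\delta_{\ell-1}\le\delta_\ell\le T_\ell,\qquad0\le w\le T_\ell.\tag{20}$$

We prove $d_{\mu_L}(t)\sim u_L(t)$ along every sequence with $s=\log(t/L^2)\ge\frac34\log L$. By (16), $\log T_L=s+O(1)$. The two parts of (6) are concave, nondecreasing functions of $s^{3/2}$ and $\sqrt s$, respectively, and vanish at zero. Replacing $s$ by $(1+o(1))s$ therefore changes $u_L$ by a factor $1+o(1)$.

### E.2 The scale $L^2$

Suppose $\log T_L/L^2\to\tau\in(0,\infty)$, and put $z_*=3\pi\sqrt\tau$. By (10) and (16), for almost every $Z$:

- $T_Lq\to\infty$ when $|Z|<z_*$, and $T_Lq\to0$ when $|Z|>z_*$;
- $p\to\mathbf1\{Z>0\}$, and $T_Lp^2\to0$ when $Z<-z_*$.

Adding (17) and (18), and using $w\le T_L$, gives $\limsup\delta_L\le\Phi(z_*)$.

Suppose $\delta_L\le\Phi(z_*)-\eta$ along a subsequence. Then $w$ is bounded there, since $w\to\infty$ would force $\delta_L\to\Phi(z_*)$. Equation (18) gives $\delta_L-\delta_{L-1}\to2\Phi(z_*)-1>0$. The ratio in (19) is bounded above, and the event $Z>z_*$ bounds it away from zero.

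Layer $L-1$ therefore satisfies the same hypotheses, with the same $\tau$ and $\eta$. A fixed number of repetitions makes $\delta_\ell$ negative, contradicting (20). Hence

$$d_{\mu_L}(t)\to\Phi(3\pi\sqrt\tau).\tag{21}$$

### E.3 Scales up to $L^{2/3}$

Put $s_\ell=\log T_\ell$ and define

$$V(s)=\frac{\sqrt{8\pi}\,s_+^{3/2}}L,\qquad\mathcal E_\ell=H(\delta_\ell)-V(s_\ell).$$

Let $\bar s$ be the value of $s_L$ at the time under study, and put $h=V(\bar s)$. Suppose $\limsup h<1/2$. We prove

$$d_{\mu_L}(t)\sim H^{-1}(h).\tag{22}$$

If this fails, there are a small $\eta>0$ and a subsequence on which either $\delta_L\le H^{-1}((1-\eta)h)$ or $\delta_L\ge H^{-1}((1+\eta)h)$. In the second case, decrease $t$ until equality holds, keeping $\bar s$ and $h$ unchanged. This is possible because $d_{\mu_L}$ is continuous and vanishes at zero.

Note that $v^2\le H(v)\le2v^2$. In both cases we obtain a backward sequence with

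$$s_L\le\bar s,\qquad\delta_L\le\min\{v_0,\sqrt{2h}\},\qquad|\mathcal E_L|\ge\eta h,\tag{23}$$

where $v_0<1/2$ is fixed.

Follow it for $k_*=\lceil M\bar s/\sqrt h\rceil$ steps, where $M$ is a large constant. Put $\epsilon=\sqrt{\bar s}/L$. Since $\bar s\to\infty$ and $\bar s=O(L^{2/3})$,

$$k_*=o(L),\qquad\epsilon=o(\sqrt h),\qquad k_*\epsilon\asymp M\sqrt h.\tag{24}$$

On these layers, the Gaussian density of $b$ has maximum $(1+o(1))\,3\sqrt\pi/(2L)$.

**The change in $s_\ell$.** Assume for now that $s_\ell\le2\bar s$. Equation (10) gives $\int T_\ell q/(1+T_\ell q)\,db=O(\sqrt{\bar s})$. For every $w\ge0$,

$$\left|\frac{p^2}{1+T_\ell q+wp^2}-\frac{\mathbf1\{b>0\}}{1+w}\right|\le\frac{T_\ell q}{1+T_\ell q}+\big|p^2-\mathbf1\{b>0\}\big|.$$

The last term is integrable in $b$. Therefore

$$\mathbb E\frac{p^2}{1+T_\ell q+wp^2}=\frac1{2(1+w)}+O(\epsilon).$$

The right side of (17) increases with $w$ and exceeds $v_0$ at some fixed $w_0$. Thus $w\le w_0$, and (17) gives $(1+w)^{-1}=1-2\delta_{\ell-1}+O(\epsilon)$. Substituting in (19) yields

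$$s_\ell-s_{\ell-1}=H'(\delta_{\ell-1})+O(\epsilon).\tag{25}$$

Since $H'\ge0$ and $k_*\epsilon=O(1)$, induction confirms $s_\ell\le\bar s+O(1)\le2\bar s$ throughout.

**The change in $\delta_\ell$.** Substitute $b=\sqrt{\bar s}\,z$ in (18). Because $w\le w_0$, equation (10) makes the integrand approach $\mathbf1\{z^2<2s_\ell/\bar s\}$ away from the boundary of that set. It is at most $\min\{1,Ce^{2\bar s-\bar sz^2/3}\}$. On bounded sets of $z$, the density of $b$ is asymptotic to its maximum. Dominated convergence, applied along subsequences of $s_\ell/\bar s$, gives the uniform estimate

$$\delta_\ell-\delta_{\ell-1}=\frac{3\sqrt\pi}{2L}\cdot2\sqrt{2(s_\ell)_+}+o(\epsilon)=V'(s_\ell)+o(\epsilon).\tag{26}$$

**Approximate conservation.** On the range in question, $H'=O(\sqrt h)$, $H''=O(1)$ and $V'=O(\epsilon)$. Each step changes $s_\ell$ by $O(1)$, and hence changes $V'$ by $O(1/L)=o(\epsilon)$. By (25) and (26), both $H(\delta_\ell)-H(\delta_{\ell-1})$ and $V(s_\ell)-V(s_{\ell-1})$ equal

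$$H'(\delta_{\ell-1})V'(s_\ell)+o(\epsilon\sqrt h).$$

Summing and using (24), we obtain $\mathcal E_\ell=\mathcal E_L+o(h)$ for $L-k_*\le\ell\le L$.

**Excluding both signs.** Suppose $\mathcal E_L\ge\eta h$. Then $H(\delta_\ell)\ge\eta h/2$ throughout, so $\delta_\ell\ge\sqrt{\eta h}/2$. Since $H'(v)\ge2v$, equation (25) shows that each backward step lowers $s_\ell$ by at least $\sqrt{\eta h}/2$. For $M\ge4/\sqrt\eta$, we reach $s_{L-k_*}\le-\bar s$. Equation (20) then gives $\delta_{L-k_*}\le e^{-\bar s}=O(L^{-3/4})$. This contradicts the lower bound, because $\sqrt h\ge L^{-1/2}$.

Suppose instead that $\mathcal E_L\le-\eta h$. Then $V(s_\ell)\ge\eta h/2$ throughout, so $s_\ell\ge(\eta/2)^{2/3}\bar s$. By (26), each backward step lowers $\delta_\ell$ by at least $c_\eta\epsilon$, where $c_\eta>0$ does not depend on $M$. By (24), the total decrease exceeds $\sqrt{2h}$ when $M$ is large. This contradicts (20) and (23), and proves (22).

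In this regime, the second part of (6) is $O(\epsilon)=o(\sqrt h)$. Hence $d_{\mu_L}(t)\sim u_L(t)$.

### E.4 Intermediate scales and the loss

Suppose $\liminf V(s)\ge1/2$ and $s=o(L^2)$. Monotonicity in $t$ places $d_{\mu_L}(t)$ between the values from (22) with $h\uparrow1/2$ and from (21) with $\tau\downarrow0$. It therefore tends to $1/2$, as does $u_L(t)$. If $s/L^2\to\infty$, equation (21) and monotonicity show that both tend to one. Every sequence has a subsequence in one of the regimes treated. This proves the first assertion of Theorem 5.1.

In particular, $d_{\mu_L}(\theta t)\sim u_L(t)$ uniformly for $t\ge L^3$ and $\theta$ in compact subsets of $(0,\infty)$. Fix $\eta>0$, and let $r$ solve (5) for $\mu_L$.

If $r\ge\eta$, then $1-r=(1+o(1))\rho u_L(t)$. If $r<\eta$, then $\rho d_{\mu_L}(t)\ge1-\eta$, so $(1-\rho u_L(t))_+\le\eta+o(1)$. Since $\eta$ is arbitrary,

$$r(t)=(1-\rho u_L(t))_++o(1),\qquad r(t)-r(2t)=o(1),$$

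uniformly in $\rho$ and $t\ge L^3$. Finally, for all $y\ge0$,

$$\Big|e^{-2y}-\frac1{1+y}\Big|\le C\Big(\frac1{1+y}-\frac1{1+2y}\Big).$$

Integrating with $y=t\lambda$ gives $|R_{\mu_L}(t)-r(t)|\le C(r(t)-r(2t))=o(1)$. This proves the second assertion. □
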